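# A NECESSARY AND SUFFICIENT CONDITION FOR THE CONVERGENCE OF ENTROPY-LIKE PROXIMAL METHODS FOR VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for interior proximal methods usually assume a Fejér-type inequality, which says that the regularization has an induced proximal distance. We prove that this assumption is necessary as well as sufficient for a class of smooth, separable, entropy-like regularizations on the nonnegative orthant. If the inequality holds, the exact method, with stepsizes bounded above and away from zero, converges without paramonotonicity or rescaling. We show this for every solvable problem whose operator is a maximal monotone operator defined on a neighborhood of the orthant, plus the normal cone of a polyhedron meeting its interior. If the inequality fails, then in some dimension the method cycles on a strongly monotone Lipschitz problem, with stepsizes taking two values. For $C^3$ $\varphi$-divergences with $\varphi''(1)=1$, the dividing condition is $1-1/t\le\varphi'(t)\le\ln t$. When $\varphi'''(1)\notin[-2,-1]$, cycles occur even for affine monotone operators and arbitrarily small constant stepsizes.

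**Key words.** maximal monotone operators, variational inequalities, generalized proximal point algorithms, proximal distances, $\varphi$-divergences, periodic orbits

**AMS subject classifications.** 47H05, 65K15, 90C25, 90C33

## 1. Introduction.

Let $C=\mathbb R^n_+$, and let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be a maximal monotone operator whose domain $D(T)$ meets $\operatorname{int}C$. The variational inequality problem $VIP(T,C)$ asks for a zero of $T+N_C$, where $N_C$ is the normal cone map of $C$. A generalized proximal method approaches this problem from inside $C$ by solving
$$0\in\lambda_kT(x^k)+\nabla_1d(x^k,x^{k-1}),\qquad x^k\in\operatorname{int}C. \tag{1.1}$$
Many regularizations $d$ have been proposed, among them Bregman distances [5, 6, 16], $\varphi$-divergences [1, 9, 17], log-quadratic distances [3], and double regularizations [14].

Auslender and Teboulle [2] isolated the property on which the convergence proofs rest: there is a second function $H$, the *induced proximal distance*, with
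$$\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b). \tag{1.2}$$
Burachik and Dutta [4] used a strengthened form of (1.2) to analyze double regularizations and the entropic Bregman distance together, without assuming that $T$ is paramonotone. For the entropy, as in the earlier work [15], this required rescaling the regularization, by the factor $\min_i x_i^{k-1}$.

These results leave open which regularizations actually work. Inequality (1.2) might be too weak when $T$ is merely monotone. It might also be too strong, since some other Lyapunov function could replace $H(x^*,\cdot)$ for a solution $x^*$. Our aim is to settle both points for the separable regularizations that we call entropy-like (section 2). We prove the following.

1. If (1.2) holds for some $H$, then (1.1) converges for stepsizes in a compact subset of $(0,\infty)$. Here the problem is assumed solvable, and $T=F+N_P$, with $F$ maximal monotone, $C\subset\operatorname{int}D(F)$, and $P$ a polyhedron meeting $\operatorname{int}C$.
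2. If (1.2) holds for no $H$, then in some dimension (1.1) has a nonconstant periodic orbit. The operator is strongly monotone and Lipschitz, and the stepsizes take two values.
3. If (1.2) already fails to second order in $b-a$, there are such orbits with an affine cocoercive operator and a constant stepsize. The product of the stepsize and the Lipschitz constant can be arbitrarily small.

For $\varphi$-divergences, the resulting class is exactly the one for which Teboulle [17] proved convergence of the iterates in convex minimization. To our knowledge, the inequalities defining that class, and (1.2) in general, have appeared only as sufficient conditions.

We now relate these results to earlier work. The convergence theorems for Bregman distances in [5, 6, 16] assume paramonotonicity, and the treatment of $\varphi$-divergences in [1] also restricts $T$. Laude [11] proves convergence of an inexact Bregman method when there is an interior solution. The closest result to item 1 that we know is Orabona's theorem [12] that optimistic multiplicative weights converges on smooth convex-concave problems over simplices. There, too, the difficulty lies with accumulation points on the boundary. Item 1 allows set-valued operators, and regularizations for which the step lengths are not controlled a priori.

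Items 2 and 3 are the main contribution. The idea of disproving convergence by interpolating a cycle, and of symmetrizing it under cyclic shifts, is used for first order minimization methods by Goujaud, Dieuleveut, and Taylor [7, 8]. Our main new tool is a rigidity property (Lemma 6.3). It shows that, for short steps, the only useful way to combine the monotonicity inequalities along a closed orbit is the one that gives the Fejér inequality at the mean of the orbit.

Section 2 contains definitions and preliminary facts. Section 3 states the main theorems, and section 4 applies them to specific distances. Section 5 proves convergence. Sections 6 and 7 construct the periodic orbits.

## 2. Basic definitions.

We fix a scalar kernel $d_0$ and use it in every dimension:
$$d(x,y)=\sum_{i=1}^nd_0(x_i,y_i),\qquad g:=\partial_1d_0.$$
The following assumption holds throughout.

**(K1)** $d_0$ is $C^3$ on $(0,\infty)^2$. For each $a>0$, the function $d_0(\cdot,a)$ is strictly convex, $d_0(a,a)=g(a,a)=0$, and $\partial_1g(a,a)>0$.

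Choose $h\in C^3(0,\infty)$ with $h''(a)=\partial_1g(a,a)$, and put $\Phi:=(h')^{-1}$. The Bregman distance of $h$ is
$$D(z,y)=\int_z^y(u-z)h''(u)\,du.$$
For vectors, $D$ denotes the sum over the coordinates. We call $d$ *entropy-like* if it also satisfies:

**(K2)** $h'(a)\to-\infty$ as $a\downarrow0$.

**(K3)** $\int_0^1uh''(u)\,du<\infty$ and $\int_1^\infty uh''(u)\,du=\infty$.

For entropy-like $d$, the value $D(z,y)$ is finite for all $z\ge0$ and $y>0$. It tends to $0$ exactly when $y\to z$. It tends to $\infty$ when $y\to\infty$, and also when $y\downarrow0$ if $z>0$. Moreover,
$$\int_{-\infty}^{h'(y)}\Phi(\theta)\,d\theta=D(0,y)<\infty. \tag{2.1}$$

Define
$$\alpha(b,a):=b\,g(b,a)-\int_a^buh''(u)\,du,\qquad \beta(b,a):=h'(b)-h'(a)-g(b,a).$$
Direct substitution gives
$$(z-b)g(b,a)=D(z,a)-D(z,b)-\alpha(b,a)-z\beta(b,a). \tag{2.2}$$
In particular, $\alpha(b,a)+b\beta(b,a)=D(b,a)$. With $\kappa(a):=\frac12\big(\partial_1^3d_0(a,a)-h'''(a)\big)$, Taylor's formula then yields
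$$\alpha(b,a)+z\beta(b,a)=(b-a)^2\big[\tfrac12h''(a)-(z-a)\kappa(a)+o(1)\big] \tag{2.3}$$
as $b-a\to0$, uniformly for $a,z$ in compact subsets of $(0,\infty)$.

**DEFINITION 2.1.** *An* induced proximal distance *for $d$ is a function $H:\operatorname{int}C\times\operatorname{int}C\to\mathbb R$ which vanishes on the diagonal and satisfies (1.2) for all $a,b,c\in\operatorname{int}C$.*

This asks for less than the definitions in [2, 4], so every proximal pair in the sense of those papers qualifies.

**PROPOSITION 2.2.** *The distance $d$ has an induced proximal distance if and only if*
$$\frac1b\int_a^buh''(u)\,du\ \le\ g(b,a)\ \le\ \int_a^bh''(u)\,du\qquad\forall a,b>0. \tag{P}$$
*In that case $H=D$.*

*Proof.* Let $H$ be an induced proximal distance. Divide the segment from $a$ to $b$ into equal pieces, add the inequalities (1.2) for these pieces, and let their length tend to zero. This gives
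$$H(c,a)-H(c,b)\ge\sum_i\int_{a_i}^{b_i}(c_i-u)h''(u)\,du=D(c,a)-D(c,b).$$
Exchanging $a$ and $b$ shows that equality holds, and $b=c$ gives $H=D$. By (2.2), the function $D$ satisfies (1.2) exactly when $\alpha+z\beta\ge0$ for all $z>0$. This means $\alpha\ge0$ and $\beta\ge0$, which is (P). ∎

By (2.3), condition (P) implies its infinitesimal form
$$-\frac{h''(a)}{2a}\le\kappa(a)\le0\qquad\forall a>0. \tag{P$'$}$$

We use the following standard facts on maximal monotone operators [13, Chapter 12]. Such an operator has a closed graph and a convex set of zeros, and it becomes onto when a positive multiple of the identity is added. On the interior of its domain it is upper semicontinuous, with compact convex values. The sum of two such operators is maximal monotone if the domain of one meets the interior of the domain of the other.

The next lemma is a standard consequence of Kirszbraun's theorem [10], which states that a nonexpansive map from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$.

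**LEMMA 2.3.** *Let finitely many pairs $(x^j,v^j)$ satisfy $\langle v^j-v^l,x^j-x^l\rangle>0$ for $j\ne l$. Then there is a strongly monotone Lipschitz map $T:\mathbb R^n\to\mathbb R^n$ with $T(x^j)=v^j$ for all $j$.*

*Proof.* For small $\mu>0$, the vectors $w^j=v^j-\mu x^j$ satisfy the same strict inequalities. For small $\varepsilon>0$, the map $x^j\mapsto x^j-\varepsilon w^j$ is therefore nonexpansive. Let $G$ be a nonexpansive extension, and take $T=\mu I+(I-G)/\varepsilon$. ∎

## 3. Generalized proximal point method.

Starting from $x^0\in\operatorname{int}C$, the method computes $x^k\in\operatorname{int}C$ and $v^k$ with
$$v^k\in T(x^k),\qquad \lambda_kv^k_i+g(x_i^k,x_i^{k-1})=0\quad(i=1,\dots,n). \tag{3.1}$$
By strict convexity there is at most one such $x^k$. A *cycle* is a nonconstant periodic sequence $\{x^k\}$ satisfying (3.1).

**DEFINITION 3.1.** *An operator $T$ is* admissible *if $T=F+N_P$, where $F$ is maximal monotone with $C\subset\operatorname{int}D(F)$, and $P$ is a polyhedron meeting $\operatorname{int}C$.*

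Every continuous monotone map on $\mathbb R^n$ is admissible. So is the operator of a finite, possibly nonsmooth, convex-concave function over a product of simplices.

**THEOREM 3.2.** *Let $d$ be entropy-like. The following statements are equivalent.*

(a) *$d$ has an induced proximal distance.*

(b) *Condition* (P) *holds.*

(c) *For every $n$, every admissible $T$ for which $VIP(T,C)$ has a solution, every $x^0\in\operatorname{int}C$, and all stepsizes with $0<\hat\lambda\le\lambda_k\le\bar\lambda<\infty$, the sequence (3.1) is well defined and converges to a solution.*

(d) *In no dimension does (3.1) have a cycle with a strongly monotone Lipschitz operator and periodic stepsizes taking two values.*

*Proof.* Proposition 2.2 shows that (a) and (b) are equivalent. Theorem 5.3 shows that (b) implies (c). A strongly monotone Lipschitz operator is admissible and its problem is solvable, so (c) implies (d). Theorem 6.4 shows that (d) implies (b). ∎

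The second main result, proved in section 7, needs neither (K2) nor (K3). A matrix $A$ is *cocoercive* if $\langle Ay,y\rangle\ge c\|Ay\|^2$ for some $c>0$ and all $y$. Such a matrix is in particular paramonotone.

**THEOREM 3.3.** *Assume that $h''$ is not constant and that* (P$'$) *fails. For every $\varepsilon>0$ there are a dimension $n$, a point $x^*\in\operatorname{int}C$, and a cocoercive matrix $A$ with $\|A\|\le\varepsilon$, such that (3.1) has a cycle for $T(x)=A(x-x^*)$ and $\lambda_k\equiv1$.*

## 4. Examples of proximal distances.

In this section $\varphi\in C^3(0,\infty)$ is strictly convex, with $\varphi(1)=\varphi'(1)=0$ and the normalization $\varphi''(1)=1$.

### 4.1. $\varphi$-divergences.

Let $d_0(b,a)=a\varphi(b/a)$. Then $g(b,a)=\varphi'(b/a)$ and $h''(a)=1/a$. Hence $d$ is entropy-like, and $D$ is the Kullback–Leibler distance whatever $\varphi$ is. Writing out (P) and (P$'$) gives the following.

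**COROLLARY 4.1.** *The $\varphi$-divergence method has property* (c) *of Theorem 3.2 if and only if*
$$1-\frac1t\le\varphi'(t)\le\ln t\qquad\forall t>0. \tag{4.1}$$
*Otherwise it has a cycle on a strongly monotone Lipschitz problem, with two stepsize values. If $\varphi'''(1)\notin[-2,-1]$, the conclusion of Theorem 3.3 holds as well.*

Consider the power family $\varphi_r'(t)=(t^r-1)/r$, with $\varphi_0'(t)=\ln t$. This expression increases with $r$, so (4.1) holds exactly for $-1\le r\le0$. That range contains the logarithmic kernel ($r=-1$), the Hellinger kernel ($r=-1/2$), and the entropy ($r=0$). In particular, for admissible operators and exact steps, the rescaling used in [4] can be omitted.

For every other $r$ we have $\varphi_r'''(1)=r-1\notin[-2,-1]$. Thus the $\chi^2$ distance $\frac12\sum_i(x_i-y_i)^2/x_i$, which corresponds to $r=-2$, cycles with a constant stepsize on a monotone linear complementarity problem.

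### 4.2. Homogeneous kernels of order $p$.

Let $d_0(b,a)=a^p\varphi(b/a)$. Then $h''(a)=a^{p-2}$, and (P$'$) reads
$$p-3\le\varphi'''(1)\le p-2.$$
For every $p\ne2$, Theorem 3.3 shows that this is necessary for convergence on all solvable affine monotone problems. For $p=2$, which includes the log-quadratic distance, $h''$ is constant and neither of our main theorems applies.

## 5. Convergence analysis.

In this section $d$ is entropy-like and satisfies (P), the operator $T$ is admissible, and $0<\hat\lambda\le\lambda_k\le\bar\lambda$. We assume that the solution set is nonempty. Since it is convex, there is a solution $z$ whose support $J$ contains the support of every solution. Put $I=\{1,\dots,n\}\setminus J$.

**PROPOSITION 5.1.** *The sequence (3.1) is well defined.*

*Proof.* Fix $a\in\operatorname{int}C$ and $\lambda>0$. By (P) and (K2), $g(b,a_i)\to-\infty$ as $b\downarrow0$. So $B=\nabla_1d(\cdot,a)$ is maximal monotone with domain $\operatorname{int}C$, and $\lambda T+B$ is maximal monotone.

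For $\mu>0$, choose $x_\mu$ with $-\mu(x_\mu-z)\in(\lambda T+B)(x_\mu)$. Every $v\in T(x_\mu)$ satisfies $\langle v,x_\mu-z\rangle\ge0$, so $\langle z-x_\mu,Bx_\mu\rangle\ge0$. By (2.2), $D(z,x_\mu)\le D(z,a)$. Hence the points $x_\mu$ are bounded, and any accumulation point as $\mu\downarrow0$ is a zero of $\lambda T+B$. ∎

Write $\alpha_i^k=\alpha(x_i^k,x_i^{k-1})$ and $\beta_i^k=\beta(x_i^k,x_i^{k-1})$. These numbers are nonnegative, and (2.2) gives, for all $y\in C$,
$$\lambda_k\langle v^k,x^k-y\rangle=D(y,x^{k-1})-D(y,x^k)-\sum_i(\alpha_i^k+y_i\beta_i^k). \tag{5.1}$$

**LEMMA 5.2.** *The following hold.*

(i) *$\{x^k\}$ is bounded, and $\{D(z,x^k)\}$ converges.*

(ii) *For $i\in J$, the sequence $\{x_i^k\}$ is bounded away from zero, $x_i^k-x_i^{k-1}\to0$, and $v_i^k\to0$.*

(iii) *Every accumulation point of the averages $\sum_{l=1}^k\lambda_lx^l/\sum_{l=1}^k\lambda_l$ is a solution.*

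(iv) *$\{x^k\}$ has an accumulation point $\bar x$ with $\bar x_j=0$ for all $j\in I$.*

*Proof.* For $y=z$ the left side of (5.1) is nonnegative. So $D(z,x^k)$ is nonincreasing, which gives (i) and the lower bound in (ii). For $i\in J$ we also get $\alpha_i^k\to0$ and $\beta_i^k\to0$. Thus $D(x_i^k,x_i^{k-1})=\alpha_i^k+x_i^k\beta_i^k\to0$, and the rest of (ii) follows from compactness and (3.1).

For $w\in(T+N_C)(y)$, monotonicity and (5.1) give
$$\sum_{l=1}^k\lambda_l\langle w,x^l-y\rangle\le D(y,x^0).$$
Dividing by $\sum_{l\le k}\lambda_l$ and using the maximality of $T+N_C$ proves (iii). All solutions vanish on $I$, so the averages of $\sum_{j\in I}x_j^k$ tend to zero. This implies (iv). ∎

The point $\bar x$ is not yet known to be a solution, so $D(\bar x,x^k)$ may increase. We show that the only coordinates responsible for an increase are those which grow rapidly afterwards, and which must therefore be very small.

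**THEOREM 5.3.** *The sequence $\{x^k\}$ converges to a solution of $VIP(T,C)$.*

*Proof.* Take $\bar x$ from Lemma 5.2(iv), and put $\Delta_k=D(\bar x,x^k)$. Then $\liminf\Delta_k=0$. The difference $\Delta_k-D(z,x^k)$ involves only the coordinates in $J$, so Lemma 5.2(i)–(ii) gives
$$\Delta_k-\Delta_{k-1}\to0. \tag{5.2}$$

We use the maximum norm, with unit ball $\mathbb B$. For $S\subset I$ let
$$Q_S=\{w:\ w_i=0\ \ \forall i\in J,\quad w_j\ge0\ \ \forall j\in S\}.$$
Call $S$ *good* if $T(\bar x)$ meets $Q_S$, and in that case fix $w^S\in T(\bar x)\cap Q_S$. Let $M$ bound the norms of these finitely many vectors.

The set $T(\bar x)-Q_S$ is the sum of a compact set and a polyhedral cone, so it is closed. Hence there is $\varepsilon>0$ such that every $S$ with $\operatorname{dist}(T(\bar x),Q_S)\le2\varepsilon$ is good. Moreover, $F$ is upper semicontinuous at $\bar x$, and $N_P(x)\subset N_P(\bar x)$ for $x$ near $\bar x$. Thus, for all sufficiently small $\delta>0$,
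$$D(\bar x,x)\le\delta\quad\Longrightarrow\quad T(x)\subset T(\bar x)+\varepsilon\mathbb B. \tag{5.3}$$

Fix such a $\delta$, and let $\bar\theta=h'(\sup_{k,i}x_i^k)$. By (2.1) there is an integer $L\ge1$ with
$$\bar\lambda Mn\sum_{l\ge L}\Phi(\bar\theta-\varepsilon\hat\lambda l)\le\delta/3. \tag{5.4}$$
Choose $m$ such that $\Delta_m\le\delta/3$ and, for all $k>m$,
$$|\Delta_k-\Delta_{k-1}|\le\frac{\delta}{3(L+1)},\qquad |v_i^k|\le\varepsilon\quad(i\in J).$$

We claim that $\Delta_k\le\delta$ for all $k\ge m$. Suppose not, and let $K+1$ be the first index after $m$ at which this fails. Then $K-L>m$. For $m<k\le K-L$, define
$$\bar v^k=\frac{\sum_{l=k+1}^K\lambda_lv^l}{\sum_{l=k+1}^K\lambda_l},\qquad S_k=\{j\in I:\bar v_j^k\ge-\varepsilon\}.$$
By (5.3) and convexity, $\bar v^k\in T(\bar x)+\varepsilon\mathbb B$. Also $\operatorname{dist}(\bar v^k,Q_{S_k})\le\varepsilon$. So $S_k$ is good, and monotonicity gives
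$$\langle v^k,x^k-\bar x\rangle\ge\langle w^{S_k},x^k-\bar x\rangle\ge-M\sum_{j\in I\setminus S_k}x_j^k. \tag{5.5}$$
For $j\in I\setminus S_k$, the right inequality in (P) gives
$$h'(x_j^K)-h'(x_j^k)\ge-\sum_{l=k+1}^K\lambda_lv_j^l\ge\varepsilon\hat\lambda(K-k),$$
and therefore $x_j^k\le\Phi(\bar\theta-\varepsilon\hat\lambda(K-k))$.

Insert this in (5.5), use (5.1) with $y=\bar x$, and sum over $m<k\le K-L$. By (5.4), $\Delta_{K-L}\le2\delta/3$. The next $L+1$ steps add at most $\delta/3$, so $\Delta_{K+1}\le\delta$. This contradiction proves the claim.

Since $\delta$ can be arbitrarily small, $x^k\to\bar x$. The averages have the same limit, so $\bar x$ is a solution by Lemma 5.2(iii). ∎

## 6. Construction of cycles.

In this section we assume only (K1) and (K2). The cycle will follow a smooth path in $N$ steps of size $1/N$, and then return to its starting point in one step of size $\lambda_*$. By Lemma 2.3, it suffices to make the resulting pairs $(x^k,v^k)$ strictly monotone. We first study this requirement in the limit $N\to\infty$, one coordinate at a time.

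For $f\in C^1[0,1]$, let $[f](t,s)=(f(t)-f(s))/(t-s)$, with $[f](t,t)=\dot f(t)$. A *curve* is a $C^2$ map $x:[0,1]\to(0,\infty)$. Given $\lambda_*>0$, we associate with it
$$v_x=-\frac{d}{dt}h'(x),\qquad v_x^*=-\frac{g(x(0),x(1))}{\lambda_*},$$
and the continuous functions
$$q_x=[v_x]\,[x]\ \text{ on }[0,1]^2,\qquad q_x^*(s)=(v_x(s)-v_x^*)\,[x](s,0)\ \text{ on }[0,1].$$
The first measures monotonicity between two short steps, and the second between a short step and the long one. We seek a positive combination of curves for which both are positive everywhere.

Since $\frac d{dt}D(z,x)=-v_x\,(x-z)$, we have, with $\bar x=\int_0^1x$,
$$\iint(t-s)^2q_x\,dt\,ds=2\int_0^1v_x\,(x-\bar x)\,dt=2\big[D(\bar x,x(0))-D(\bar x,x(1))\big], \tag{6.1}$$
$$s\,q_x^*(s)=\frac{g(x(0),x(1))}{\lambda_*}(x(s)-x(0))-\frac d{ds}D(x(0),x(s)). \tag{6.2}$$

The failure of (P) is used only in the next lemma.

**LEMMA 6.1.** *Suppose that* (P) *fails. Then there are $\lambda_*>0$, curves $x_1,x_2,x_3$, and weights $c_i>0$ such that $q=\sum c_iq_{x_i}$ and $q^*=\sum c_iq^*_{x_i}$ satisfy:*

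(i) *$q^*>0$ on $[0,1]$;*

(ii) *$\iint(t-s)^2q\,dt\,ds>0$;*

(iii) *$q>0$ at the four corners of $[0,1]^2$.*

*Proof.* There are $a,b,z>0$ with $\alpha(b,a)+z\beta(b,a)<0$. Then $a\ne b$, and $g_0:=g(b,a)\ne0$. By (2.2),
$$D(z,b)-D(z,a)+(z-b)g_0>0.$$
Take $a'$ near $b$, on the side opposite to $a$. Put $c_1=1$ and $c_2=-g_0/g(b,a')>0$. By (2.2) and (2.3),
$$c_2[D(z,b)-D(z,a')]\to(z-b)g_0\qquad\text{as }a'\to b.$$
We can thus fix $a'$ so that
$$W(z_1,z_2):=D(z_1,b)-D(z_1,a)+c_2[D(z_2,b)-D(z_2,a')]$$
is positive at $(z,z)$. By continuity, there are $z_1,z_2>0$ with $W(z_1,z_2)>0$ and $g_0(z_1-z_2)>0$.

Choose smooth positive functions $p_1,p_2$ on $[0,2]$ with the following properties:

- $(p_1,p_2)$ equals $(b,b)$, $(z_1,z_2)$, and $(a,a')$ at $r=0$, $\frac12$, and $2$, respectively;
- $\ell:=g_0(p_1-p_2)$ is positive on $(0,1]$, and $\ell'(0)>0$;
- $(b-a)p_1'(2)>0$ and $p_2'(2)=0$.

Let $p_3(r)=b+r(2-r)^2$ and $E(r)=\sum_ic_iD(b,p_i(r))$. The first two terms of $E$ together have negative derivative near $r=2$. The third has negative derivative on $[1,2)$ and zero derivative at $2$. Fix $c_3$ so large that $E'<0$ on $[1,2]$.

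There is a smooth positive function $\omega$ on $[0,2]$ such that
$$\frac{\ell(r)-\omega(r)E'(r)}r>0\quad\text{on }[0,2], \tag{6.3}$$
where the value at $0$ is understood as a limit. Indeed, $E'(0)=0$, so all small values of $\omega$ work on $[0,1]$. All large values work on $[1,2]$, and all positive values work near $r=1$. We may take $\omega(2)/\omega(0)$ as large as we wish, and we may then decrease $\omega$ near $r=\frac12$ at will.

Put $\lambda_*=(\int_0^2dr/\omega)^{-1}$. Let $r(s)$ solve $\dot r=\omega(r)/\lambda_*$ with $r(0)=0$, so that $r(1)=2$, and set $x_i(s)=p_i(r(s))$. By (6.2),
$$\lambda_*s\,q^*(s)=(\ell-\omega E')(r(s)).$$
So (6.3) gives (i). Next,
$$\lambda_*q(0,1)=\omega(2)h''(a)(b-a)p_1'(2)-c\,\omega(0),$$
with $c$ independent of $\omega$. Hence $q(0,1)=q(1,0)>0$ when $\omega(2)/\omega(0)$ is large.

By (6.1), the integral in (ii) equals $2W(\bar x_1,\bar x_2)$. Making $\omega$ very small on a short interval around $\frac12$ brings $(\bar x_1,\bar x_2)$ close to $(z_1,z_2)$. This gives (ii).

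The properties obtained so far persist under $C^1$-small perturbations of the curves. Such perturbations can change $\ddot x_3(0)$ and $\ddot x_1(1)$ arbitrarily, while preserving the endpoint values and first derivatives. Since $\dot x_3(0)\ne0$, $\dot x_1(1)\ne0$, and
$$q_x(t,t)=-h'''(x)\dot x^3-h''(x)\dot x\ddot x,$$
we can also make $q(0,0)$ and $q(1,1)$ positive. ∎

It remains to pass from the averaged inequality (ii) to a pointwise one. We do this by duality. A *certificate* is a pair of finite nonnegative Borel measures, $\pi$ on $[0,1]^2$ and $\pi^*$ on $[0,1]$, with $\pi$ symmetric and
$$\int q_x\,d\pi+\int q_x^*\,d\pi^*\le0\qquad\text{for every curve }x. \tag{6.4}$$
Given a certificate, let $\nu$ be the measure $(t-s)^{-2}\pi$ on $\{t\ne s\}$. The next lemma tests (6.4) with curves that pass very close to the boundary.

**LEMMA 6.2.** *Let $\eta\in C_c^\infty(0,1)$ and $\Theta\in C^\infty[0,1]$ be nonnegative, with disjoint supports. Assume that either $\Theta(0)=\Theta(1)>0$, or $\Theta$ vanishes near both endpoints. Then every certificate satisfies*
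$$\int\dot\Theta(t)\,\eta(s)\,d\nu(t,s)\ge0. \tag{6.5}$$

*Proof.* Assume first that $\Theta=\chi^3$ with $\chi$ smooth and nonnegative. For $y,R>0$, assumption (K2) allows us to define
$$Y_R=\Phi(h'(y)-R\Theta)-y,\qquad x=y+\eta+Y_R.$$
Here $-y<Y_R\le0$. Since the supports are disjoint, $h'(x)=h'(y+\eta)-R\Theta$. Thus $v_x=R\dot\Theta+w$, where $w=-\frac d{dt}h'(y+\eta)$ is supported in $\operatorname{supp}\eta$. Also $x(0)=x(1)$, so $v_x^*=0$.

The product $[w][Y_R]$ vanishes unless $|t-s|$ is at least the distance between the two supports. Moreover, $w$ vanishes near $0$. For fixed $y$ we therefore have, uniformly,
$$\frac{q_x}R=[\dot\Theta][\eta]+[\dot\Theta][Y_R]+O(1/R),\qquad \frac{q_x^*(s)}R=\dot\Theta(s)[Y_R](s,0)+O(1/R). \tag{6.6}$$

Let $\bar Y$ be the mean of $Y_R$ over $R\in[R_0,2R_0]$. We claim that
$$\big(|[\dot\Theta](t,s)|+|\dot\Theta(s)|\big)\,\big|[\bar Y](t,s)\big|\le cy, \tag{6.7}$$
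where $c$ denotes constants depending only on $\chi$.

Where $\chi>0$, we have $\partial_tY_R=(\dot\Theta/\Theta)\,R\,\partial_RY_R$. As a function of $R$, the quantity $Y_R$ is monotone with total variation at most $y$. Hence
$$\Big|\frac{d\bar Y}{dt}\Big|\le 2y\frac{|\dot\Theta|}{\Theta}\le\frac{cy}{\chi}.$$
We also have $|\dot\Theta|\le c\chi^2$ and $|\ddot\Theta|\le c\chi$.

Let $L>0$ be a Lipschitz constant of $\chi$. For $t\ne s$, put $\mu=\max\{\chi(t),\chi(s)\}$. If $\mu\ge2L|t-s|$, then $\mu/2\le\chi\le2\mu$ between $t$ and $s$. The two factors in (6.7) are then at most $c\mu$ and $cy/\mu$. Otherwise, $|\dot\Theta(t)|$ and $|\dot\Theta(s)|$ are at most $c|t-s|^2$, and the two factors are at most $c|t-s|$ and $y/|t-s|$. This proves (6.7), which extends to $t=s$ by continuity.

Now divide (6.4) by $R$ and average over $[R_0,2R_0]$. Let $R_0\to\infty$ and then $y\to0$. By (6.6) and (6.7),
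$$\int[\dot\Theta][\eta]\,d\pi\le0.$$
Since $(t-s)^2[\dot\Theta][\eta]=-\dot\Theta(t)\eta(s)-\dot\Theta(s)\eta(t)$ and $\pi$ is symmetric, this is (6.5).

For general $\Theta$, apply this case to $\chi_\delta=(\Theta+\delta^3)^{1/3}-\delta$. We have
$$\frac d{dt}\chi_\delta^3=\big(1-\delta(\Theta+\delta^3)^{-1/3}\big)^2\,\dot\Theta.$$
As $\delta\downarrow0$, this converges boundedly and pointwise to $\dot\Theta$, because $\dot\Theta=0$ wherever $\Theta=0$. The measure $\nu$ is finite on $\operatorname{supp}\Theta\times\operatorname{supp}\eta$, so dominated convergence completes the proof. ∎

**LEMMA 6.3.** *For every certificate, $\pi$ is the sum of $c\,(t-s)^2\,dt\,ds$, with a constant $c\ge0$, and a nonnegative measure carried by the four corners of $[0,1]^2$.*

*Proof.* We treat in turn the open square off the diagonal, the open sides, and the open diagonal.

*Step 1.* Let $\eta_1,\eta_2,\eta_3$ be smooth probability densities supported in disjoint closed subintervals of $(0,1)$, ordered from left to right. Put $N_{ij}=\int\eta_i(t)\eta_j(s)\,d\nu=N_{ji}$. Apply Lemma 6.2 with $(\Theta,\eta)$ equal to
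$$\Big(\int_0^t(\eta_2-\eta_3),\ \eta_1\Big),\qquad\Big(\int_0^t(\eta_1-\eta_2),\ \eta_3\Big),\qquad\Big(1+\int_0^t(\eta_3-\eta_1),\ \eta_2\Big).$$
We obtain
$$N_{12}\ge N_{13}\ge N_{23}\ge N_{12},$$
so the three numbers coincide.

Given two pairs of such densities, take a third pair lying to the left of both. Applying the above equality twice shows that each given pair has the same integral as the third. Hence $\int\eta_1(t)\eta_2(s)\,d\nu$ is a constant $c\ge0$. It follows that $\nu=c\,dt\,ds$ on $(0,1)^2$ off the diagonal.

*Step 2.* For $\Theta$ and $\eta$ as in Lemma 6.2 with $\Theta(0)=\Theta(1)=1$, the open square contributes nothing to (6.5), by Step 1. So (6.5) becomes
$$\dot\Theta(0)\int_{\{t=0\}}\eta(s)\,d\nu+\dot\Theta(1)\int_{\{t=1\}}\eta(s)\,d\nu\ge0.$$
The two derivatives are arbitrary, so both integrals vanish. By symmetry, $\pi$ gives no mass to any of the four open sides.

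*Step 3.* Let $f:\mathbb R\to(0,\infty)$ be smooth and equal to a single constant outside $[-1,1]$. Put $K=-(h'\circ f)''f'$. Two integrations by parts give
$$\int K=-\frac12\int h'''(f)\,(f')^3.$$
By (K2), $h'''$ is nonzero on some interval. Let $f$ rise and fall within that interval, with one of the two motions much faster than the other. Choosing the faster one according to the sign of $h'''$, we get $\int K>0$.

Fix a nonnegative $\chi\in C_c^\infty(0,1)$. For $\tau\in\operatorname{supp}\chi$ and small $\varepsilon$, apply (6.4) to $x(t)=f((t-\tau)/\varepsilon)$. The corners contribute nothing. By (6.1), neither does the measure found in Step 1. Furthermore, $q_x^*=O(1/\varepsilon)$, and $q_x^*$ vanishes outside $[\tau-\varepsilon,\tau+\varepsilon]$. Finally,
$$q_x(t,t)=\varepsilon^{-3}K((t-\tau)/\varepsilon).$$
Multiply (6.4) by $\varepsilon^2\chi(\tau)$, integrate in $\tau$, and let $\varepsilon\to0$. The result is
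$$\Big(\int K\Big)\int_{\{t=s\}}\chi(t)\,d\pi\le0.$$
So $\pi$ gives no mass to the open diagonal. ∎

**THEOREM 6.4.** *Assume* (K1) *and* (K2)*, and suppose that* (P) *fails. Then, in some dimension, (3.1) has a cycle with a strongly monotone Lipschitz operator and periodic stepsizes taking two values.*

*Proof.* Take $\lambda_*$, $q$, and $q^*$ from Lemma 6.1. Let $\mathcal K$ be the convex cone in $C([0,1]^2)\times C([0,1])$ generated by all pairs $(q_x,q_x^*)$. We claim that $\mathcal K$ contains a pair of strictly positive functions.

If not, separate $\mathcal K$ from the open convex cone of such pairs. The Riesz representation theorem then gives a nonzero pair of nonnegative measures satisfying (6.4). Since every $q_x$ is symmetric, we can symmetrize $\pi$ and obtain a nonzero certificate. Lemmas 6.1 and 6.3 give
$$\int q\,d\pi+\int q^*\,d\pi^*>0,$$
which contradicts (6.4). The claim follows.

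Strict positivity survives small changes of the weights. We may therefore take them rational and, after scaling, integral. Repeating each curve according to its weight gives a $C^2$ path $X=(x_1,\dots,x_n)$ in $\operatorname{int}C$ with
$$\sum_iq_{x_i}>0,\qquad\sum_iq_{x_i}^*>0. \tag{6.8}$$

For $t\in[1/N,1]$, put $V_N(t)=-N\nabla_1d(X(t),X(t-1/N))$. We have
$$g(b,a)=(b-a)\int_0^1\partial_1g(a+r(b-a),a)\,dr,$$
and $\partial_1g$ is $C^1$. Hence the $C^1$ distance on $[1/N,1]$ between $V_N$ and $(v_{x_1},\dots,v_{x_n})$ tends to zero.

Define $x^j=X(j/N)$ for $0\le j\le N$. Put $v^j=V_N(j/N)$ for $j\ge1$, and $v^0=-\nabla_1d(x^0,x^N)/\lambda_*$. Uniformly over distinct $j,l\ge1$,
$$\langle v^j-v^l,x^j-x^l\rangle=\frac{(j-l)^2}{N^2}\Big(\sum_iq_{x_i}\big(\tfrac jN,\tfrac lN\big)+o(1)\Big),$$
$$\langle v^j-v^0,x^j-x^0\rangle=\frac jN\Big(\sum_iq_{x_i}^*\big(\tfrac jN\big)+o(1)\Big).$$
By (6.8), all these numbers are positive for large $N$. In particular, the points $x^j$ are distinct.

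Lemma 2.3 provides a strongly monotone Lipschitz $T$ with $T(x^j)=v^j$. For this operator, $N$ steps of size $1/N$ lead from $x^0$ to $x^N$, and one step of size $\lambda_*$ leads back to $x^0$. ∎

## 7. A specific construction with constant stepsize.

We now prove Theorem 3.3, assuming (K1) and that $h''$ is not constant. The duality argument is replaced by a finite Fourier computation.

For $M\ge2$, let $\mathcal P_M$ be the set of real $1$-periodic trigonometric polynomials of degree at most $M$ with values in the range of $h'$. Let $\Pi_j$ denote the projection onto the frequencies $\pm j$, both for periodic functions and for periodic sequences. For $\theta\in\mathcal P_M$, write $x=\Phi(\theta)$, $\bar x=\int_0^1x$, and $\check\theta(t)=\theta(-t)$. Define $\gamma(\theta)\in\mathbb R^M$ and $\mathcal G(\theta)\in\mathbb R$ by
$$\gamma_j(\theta)=-\int_0^1(\Pi_j\dot\theta)\,x\,dt,\qquad \mathcal G(\theta)=\int_0^1\dot x^2\big[(\bar x-x)\kappa(x)-\tfrac12h''(x)\big]dt.$$
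Then $\gamma(\check\theta)=-\gamma(\theta)$ and $\mathcal G(\check\theta)=\mathcal G(\theta)$.

**LEMMA 7.1.** *The convex cone generated by $\gamma(\mathcal P_M)$ is the hyperplane $\Sigma=\{\gamma\in\mathbb R^M:\sum_j\gamma_j=0\}$.*

*Proof.* The cone lies in $\Sigma$ because $\int_0^1\dot\theta\,\Phi(\theta)\,dt=0$. It is a linear subspace because $\gamma(\check\theta)=-\gamma(\theta)$.

Choose $\theta_0$ with $\Phi''(\theta_0)\ne0$. For a trigonometric polynomial $f$ of degree at most $M$, we have $\int(\Pi_j\dot f)f=0$. Hence
$$\gamma_j(\theta_0+\varepsilon f)=-\tfrac12\varepsilon^3\Phi''(\theta_0)\int_0^1(\Pi_j\dot f)f^2\,dt+o(\varepsilon^3).$$
The subspace is closed, so it contains the vector with entries $\int(\Pi_j\dot f)f^2$.

For $1\le l<M$, take
$$f(t)=\cos2\pi t+\cos2\pi lt+\sin2\pi(l+1)t.$$
The entries with $j>l+1$ vanish. The entry with $j=l+1$ is positive, since $\cos2\pi(l+1)t$ has a positive coefficient in $f^2$. These $M-1$ vectors are linearly independent, so they span $\Sigma$. ∎

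**LEMMA 7.2.** *Let $\theta\in\mathcal P_M$. For all large $N$ there is a positive $N$-periodic sequence $x_k=x(k/N)+O(1/N)$ such that $v_k:=-Ng(x_k,x_{k-1})$ has mean $O(1/N)$ and contains only the frequencies $0,\pm1,\dots,\pm M$. The numbers*
$$\gamma_j^N(\theta):=\frac1N\sum_{k=1}^N(\Pi_jv)_k\,x_k$$
*satisfy*
$$\gamma^N(\theta)=\gamma(\theta)+O(1/N),\qquad N\sum_{j=1}^M\gamma_j^N(\theta)\to\mathcal G(\theta). \tag{7.1}$$

*Proof.* For $a$ in a compact neighborhood of the range of $x$ and for small $u$, the equation $g(b,a)=u$ has a unique solution $b$. It depends continuously on $(a,u)$, and $h'(b)-h'(a)=u+O(u^2)$.

Start from $x_0=x(0)$ and solve successively
$$g(x_k,x_{k-1})=\theta\big(\tfrac kN\big)-\theta\big(\tfrac{k-1}N\big)+c. \tag{7.2}$$
As long as $|c|\le1/N$ and the iterates remain in that neighborhood, we have
$$\big|h'(x_k)-\theta(k/N)-kc\big|\le C_0k/N^2,$$
with $C_0>0$ independent of $c$ and $N$. By induction, this holds for all $k\le N$ when $|c|\le2C_0/N^2$ and $N$ is large.

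At $c=\pm2C_0/N^2$, the difference $x_N-x_0$ has opposite signs. Some intermediate $c$ therefore closes the orbit. The assertions about $x_k$ and $v_k$, and the first part of (7.1), follow from (7.2) and the last estimate.

Let $z_N$ be the mean of $\{x_k\}$. The $D$-terms in (2.2) telescope around the orbit, so
$$\sum_j\gamma_j^N=\sum_{k=1}^N(z_N-x_k)\,g(x_k,x_{k-1})=-\sum_{k=1}^N(\alpha+z_N\beta)(x_k,x_{k-1}).$$
Moreover, $z_N\to\bar x$, and $N(x_k-x_{k-1})=\dot x(k/N)+o(1)$ uniformly. Now (2.3) gives the second part of (7.1). ∎

*Proof of Theorem 3.3.* We first find $\theta$ with $\mathcal G(\theta)>0$. Since (P$'$) fails, there are $a,z>0$ with $(z-a)\kappa(a)>\frac12h''(a)$. Take a smooth positive periodic function that equals $a$ on a short interval and has mean close to $z$. On that interval, add an oscillation of small amplitude and sufficiently high frequency. The integral defining $\mathcal G$ is then positive.

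Approximation in $C^1$ now gives $M\ge2$ and $\theta\in\mathcal P_M$ with $\mathcal G(\theta)>0$. The map $\theta\mapsto\sum_{j=0}^M\Pi_j\Phi(\theta)$ has a positive definite derivative, so it is open on $\mathcal P_M$. After a small perturbation we may thus also assume that
$$\Pi_j\Phi(\theta)\ne0\qquad(1\le j\le M). \tag{7.3}$$

Next we distribute this gain over the frequencies. By (7.1), the vectors $N(\gamma^N(\theta)+\gamma^N(\check\theta))$ are bounded. Along a subsequence they converge to a vector $\Gamma$ with $\sum_j\Gamma_j=2\mathcal G(\theta)>0$. By Lemma 7.1 and rational approximation, there are $\theta_1,\dots,\theta_s\in\mathcal P_M$ and positive integers $m_0,\dots,m_s$ such that every entry of
$$m_0\Gamma+\sum_{i=1}^sm_i\gamma(\theta_i)$$
is positive.

Form a list containing $m_0N$ copies of each of $\theta$ and $\check\theta$, and $m_i$ copies of each $\theta_i$. Let $R$ be its length. For large $N$ in the subsequence, the sum of the vectors $\gamma^N$ over this list has positive entries.

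Collect the sequences given by Lemma 7.2 into vectors $\mathbf x_k,\mathbf v_k\in\mathbb R^R$. With $\zeta=e^{2\pi\mathrm i/N}$, let
$$\xi_j=\frac1N\sum_k\zeta^{-jk}\mathbf x_k,\qquad\omega_j=\frac1N\sum_k\zeta^{-jk}\mathbf v_k.$$
We have shown that $\operatorname{Re}(\omega_j^*\xi_j)>0$ for $1\le j\le M$. Also, $\omega_j=0$ outside the frequencies $0,\pm1,\dots,\pm M$. For $1\le j\le M$, define
$$A_j=\frac{\omega_j\xi_j^*-\xi_j\omega_j^*+(\omega_j^*\xi_j)I}{\|\xi_j\|^2}.$$
Then $A_j\xi_j=\omega_j$, the Hermitian part of $A_j$ is a positive multiple of $I$, and $\|A_j\|\le3\|\omega_j\|/\|\xi_j\|$. These norms are bounded in $N$. Indeed, $\|\omega_j\|^2=O(N)$, while (7.3) gives $\|\xi_j\|^2\ge cN$ for some $c>0$. Put $A_{-j}=\overline{A_j}$ and $A_0=I$, and let $A_j=0$ for the remaining frequencies.

Let $\tilde A$ be the operator on $\mathbb R^n=(\mathbb R^R)^N$ that multiplies the $j$th discrete Fourier coefficient by $A_j$. It is real and cocoercive, and its norm is bounded in $N$. Define
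$$x^k=(\mathbf x_{k+i})_{i=0}^{N-1},\qquad v^k=(\mathbf v_{k+i})_{i=0}^{N-1},\qquad x^*=(\xi_0-\omega_0)_{i=0}^{N-1}.$$
The entries of $\xi_0$ are bounded away from zero, and those of $\omega_0$ are $O(1/N)$. So $x^*\in\operatorname{int}C$ for large $N$.

The Fourier coefficients of $x^k$ and $v^k$ are $\zeta^{jk}\xi_j$ and $\zeta^{jk}\omega_j$. Hence
$$\tilde A(x^k-x^*)=v^k=-N\nabla_1d(x^k,x^{k-1}).$$
Thus $\{x^k\}$ satisfies (3.1) with $A=\tilde A/N$ and $\lambda_k\equiv1$. It is periodic, and it is nonconstant because $\xi_1\ne0$. Finally, $\|A\|\le\varepsilon$ for large $N$. ∎

## 8. Concluding remarks.

For entropy-like regularizations, the existence of an induced proximal distance characterizes convergence in the sense of Theorem 3.2(c), and it can be tested through the two scalar inequalities (P). When (P) holds, paramonotonicity is unnecessary for admissible operators. When it fails, even strong monotonicity does not ensure convergence.

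The results have several limits. The convergence theorem concerns exact steps, stepsizes bounded above and away from zero, and admissible operators. We have not estimated the dimension of the counterexamples. For constant stepsizes we proved the necessity of (P$'$) only, and we do not know whether all of (P) is necessary. Finally, we make no claim about kernels with constant $h''$, such as second order homogeneous kernels. For these, all the vectors $\gamma(\theta)$ vanish, so the exchange between frequencies used in section 7 is unavailable.
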